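# Optimal sampling in active learning with discontinuous losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth losses, the best sampling probabilities in unbiased active learning are proportional to a norm of the gradient of the loss. This rule is empty for the zero-one loss, whose gradient vanishes almost everywhere. We give an efficiency theory for finite-dimensional models with bounded losses that are only Lipschitz in mean. At almost every parameter value, such a loss has an *influence measure* on the feature space, which may be singular. Suppose that the risk has a unique, non-degenerate interior minimum at such a point, and that the measure has mass $\Lambda>0$. Then no sequential learner that returns a member of the model after $n$ labels has local asymptotic minimax excess risk below $\Lambda^2/(2n)$. The normalised influence measure is the only non-random limiting design compatible with this value. An inverse probability weighted algorithm attains it, given a uniformly consistent working model for the outcomes and a pool of size $N\gg n^{3/2}$. For misspecified linear classification of smoothly distributed data, the optimum is root-leverage sampling along the decision boundary, and the exponent $3/2$ cannot be lowered.

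## 1 Introduction

Suppose that a predictor with parameter $\theta\in\mathbb R^p$ is to be fitted from a pool of $N$ instances, of which only $n$ can be labelled. For twice differentiable losses, Imberg et al. (2020) showed that the asymptotic generalisation error of an inverse probability weighted learner is minimised by

$$\pi_i\propto\sqrt{s_i^TH^{-1}s_i},\tag{1}$$

where $s_i$ is the gradient of the loss of instance $i$ and $H$ is the Hessian of the total loss. They concluded that selection should follow influence rather than uncertainty. They also postulated that this extends to non-regular problems, with a suitable notion of influence.

Rules like (1) are known for asymptotically linear estimators (Ting and Brochu, 2018; Wang et al., 2018), for quantile regression (Wang and Ma, 2021) and for estimators assisted by predictions (Zrnic and Candès, 2024). Efficiency bounds for sequential designs are given by Armstrong (2022). These results rest on a square integrable influence function.

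No such function exists for the best linear classifier or for the best split of a regression tree. In these problems, empirical risk minimisation on a random sample has parameter error of order $n^{-1/3}$ (Kim and Pollard, 1990; Banerjee and McKeague, 2007), and the usual information bound degenerates (Chamberlain, 1986). Active learning is known to improve the rate, to an excess risk of order $1/n$ up to logarithms under suitable conditions (Castro and Nowak, 2008; Hanneke, 2011; see also Mallik et al., 2020, and Duan and Ning, 2024). Constants have been studied for a single threshold, where the task is root finding (Lai and Robbins, 1979), and under parametric models for the labels (Mussmann and Dasgupta, 2022; Setoudehtazangi and McLachlan, 2026). To our knowledge, neither the optimal constant nor the optimal design is known for a misspecified linear classifier with several parameters.

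**Contributions** We prove the postulate for finite-dimensional problems with a bounded loss that is Lipschitz in mean and a risk with a unique, non-degenerate interior minimum. The loss need not be continuous or convex. We define influence as a measure and show that it exists at almost every parameter value. When it exists at the minimiser, it gives a lower bound for all sequential learners within the model and identifies the optimal design. A single algorithm attains the bound if $N\gg n^{3/2}$ and the outcome distribution can be estimated uniformly, however slowly. We also show that a pointwise form of the Lipschitz condition is necessary for a locally uniform rate $1/n$. For binary outcomes and almost every parameter value, the influence measure is a noise-weighted version of query by committee (Seung et al., 1992), so that this rule and leverage sampling arise from one formula.

Section 2 describes the setting and the algorithm. Section 3 contains the main results, and Section 4 applies them to tree splits and linear classifiers. Proofs are given in the appendix.

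## 2 Unequal probability sampling with a smoothed loss

The pool consists of $N=N_n$ independent copies of $(X,Y)$. The features have distribution $P$ with compact support $\mathcal X\subset\mathbb R^d$. The outcome has a positive conditional density $\eta(y|x)$ with respect to a fixed measure on a space $\mathcal Y$. The loss $\ell(y,x,\theta)$ is bounded and measurable on $\mathcal Y\times\mathcal X\times\mathbb R^p$. The risk is $R_\eta(\theta)=\mathrm E\,\ell(Y,X,\theta)$, also written $R(\theta)$, and the model is a compact convex set $\Theta\subset\mathbb R^p$.

A *learner* sees all features and queries $n$ outcomes, one at a time, by any randomised adaptive rule. It then returns $\hat\theta\in\Theta$. Its excess risk is

$$\mathcal E_n(\eta)=\mathrm E\,R_\eta(\hat\theta)-\inf_\Theta R_\eta .$$

Let $Z$ be standard normal in $\mathbb R^p$. In place of the gradient we use the smoothed score

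$$s_h(y,x,\theta)=\nabla_\theta\,\mathrm E\,\ell(y,x,\theta+hZ)=h^{-1}\mathrm E[Z\,\ell(y,x,\theta+hZ)],\tag{2}$$

which exists for every $h>0$. For linear classifiers, this is a smoothing of the kind used by Horowitz (1992).

The algorithm starts by labelling a random pilot sample of size $n_0=\lceil\sqrt n\rceil$, with empirical risk $\bar R$. Let $\tilde\theta$ minimise $\bar R$ over a minimal $n_0^{-1}$-net of $\Theta$. With $\rho=n_0^{-1/6}$, put

$$\hat H_{jk}=\rho^{-2}\{\bar R(\tilde\theta+\rho e_j+\rho e_k)-\bar R(\tilde\theta+\rho e_j)-\bar R(\tilde\theta+\rho e_k)+\bar R(\tilde\theta)\}.$$

If $\hat H$ is not positive definite, replace it by the identity. Write $\|v\|_A^2=v^TAv$. Let $\Pi$ be the projection in $\|\cdot\|_{\hat H}$ onto $\{\theta\in\Theta:\|\theta-\tilde\theta\|\le\rho\}$. The pilot is also used to fit a working model $\hat\eta(y|x)$.

**Algorithm 1** Influence sampling for a general loss

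Set $h=n^{-1/2}$ and $\hat\theta_1=\tilde\theta$. Split the rest of the pool at random into blocks $\mathcal P_1,\dots,\mathcal P_{n-n_0}$ of size $B=\lfloor (N-n_0)/(n-n_0)\rfloor$. For $t=1,\dots,n-n_0$:

1. For $i\in\mathcal P_t$, put $s_i(y)=s_h(y,x_i,\hat\theta_t)$. Under $\hat\eta(\cdot|x_i)$, compute $\hat\mu_i=\mathrm E\,s_i(Y)$ and $\hat\sigma_i^2=\mathrm E\|s_i(Y)-\hat\mu_i\|^2_{\hat H^{-1}}$.
2. Draw $J\in\mathcal P_t$ with probabilities $\pi_{t,i}\propto\hat\sigma_i$, or uniformly if all $\hat\sigma_i$ vanish. Query $y_J$.
3. Put
$$\hat S_t=\frac1B\Big\{\sum_{i\in\mathcal P_t}\hat\mu_i+\frac{s_J(y_J)-\hat\mu_J}{\pi_{t,J}}\Big\},\qquad \hat\theta_{t+1}=\Pi\big(\hat\theta_t-t^{-1}\hat H^{-1}\hat S_t\big).$$

Return the last iterate.

Here $\hat S_t$ is the difference estimator of survey sampling (Särndal et al., 2003). For any positive working model, it is unbiased for the gradient of the smoothed risk. The update is a Robbins–Monro step.

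## 3 Optimal sampling schemes

We use the following two assumptions. Suprema over $y$ are essential suprema.

**A1** The loss is Lipschitz in mean: for all $\theta,\theta'\in\mathbb R^p$,
$$\mathrm E\sup_y|\ell(y,X,\theta)-\ell(y,X,\theta')|\le L\|\theta-\theta'\|.$$

**A2** The risk has a unique minimiser $\theta_0$ over $\Theta$, which is an interior point. It is differentiable near $\theta_0$, and $\nabla R(\theta)=H(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ with $H$ positive definite.

For the zero-one loss, A1 says that two classifiers disagree with probability at most $L\|\theta-\theta'\|$.

For any positive definite $H$, define

$$\sigma_h(x,\theta)=\sqrt{\operatorname{tr}\{H^{-1}\mathrm{Cov}(s_h(Y,x,\theta)\mid X=x)\}}.$$

We call a finite measure $\mathcal I$ on $\mathcal X$ the *influence measure at $\theta$* if

$$\sigma_h(x,\theta')\,P(dx)\to\mathcal I(dx)\quad\text{weakly, whenever } h\to0\text{ and }\|\theta'-\theta\|=O(h).\tag{3}$$

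**Proposition 1**
*Assume A1. For Lebesgue almost every $\theta$, the following hold for all positive definite $H$.*

*(a) The influence measure at $\theta$ exists.*

*(b) If the outcome is binary, it is the weak limit as $h\to0$ of*

$$\sqrt{\pi/2}\;h^{-1}\,\mathrm E_Z\,\mathrm{SD}\big\{\ell(Y,x,\theta+hH^{-1/2}Z)-\ell(Y,x,\theta)\mid X=x,Z\big\}\,P(dx).\tag{4}$$

For the zero-one loss, (4) is proportional to the standard deviation of the label times the probability that a random perturbation of the classifier changes its prediction at $x$. This is the link with query by committee.

A Lipschitz map into $L^1$ can be nowhere differentiable, so Rademacher's theorem does not apply to the loss itself. The proof adapts the argument of Kirchheim (1994) for metric derivatives. Derivatives that are measures also appear in simulation (Pflug, 1996).

**A3** The influence measure $\mathcal I$ exists at $\theta_0$, for the matrix $H$ of A2. We write $\Lambda=\mathcal I(\mathcal X)$.

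Assumptions A2 and A3 are generic in the following sense. Suppose that A1 holds and that $R$ is twice continuously differentiable, and add a penalty equal to $-\gamma^T\theta$ on $\Theta$. For almost every $\gamma$ the minimiser is unique, and if it is interior then A2 and A3 hold. This is proved with Proposition 1.

A lower bound must exclude a learner that simply guesses $\theta_0$, so we evaluate learners under nearby outcome distributions. A sequence $\eta_n$ is a *local alternative* if

(i) $\sup|\eta_n/\eta-1|\to0$ and $\sup_x\mathrm E\{(\eta_n/\eta-1)^2\mid X=x\}=O(1/n)$;

(ii) there is a bounded sequence $v_n$ such that $D_n(u)+v_n^THu\to0$ for every $u$, where
$$D_n(u)=n\{(R_{\eta_n}-R)(\theta_0+u/\sqrt n)-(R_{\eta_n}-R)(\theta_0)\}.$$

Condition (ii) says that the minimiser moves by $v_n/\sqrt n$ while the risk keeps its quadratic shape. For differentiable losses with bounded gradient it follows from (i). The local asymptotic risk of a learner is

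$$\mathcal R=\sup_{(\eta_n)}\ \liminf_{n\to\infty}\ n\,\mathcal E_n(\eta_n),$$

with the supremum taken over local alternatives. The next two propositions are our main results.

**Proposition 2**
*Assume A1–A3, and let the pool sizes be arbitrary.*

*(a) Every learner has $\mathcal R\ge\Lambda^2/2$.*

*(b) Suppose that, under $\eta$, the empirical distribution of the queried features converges weakly in probability to a non-random distribution $\xi$. Then*

$$\mathcal R\ge\frac12\int\Big(\frac{d\mathcal I}{d\xi}\Big)^2d\xi,\tag{5}$$

*where the right side is infinite unless $\mathcal I\ll\xi$. If $\Lambda>0$, it equals $\Lambda^2/2$ only for $\xi=\mathcal I/\Lambda$.*

The bound (5) is the counterpart of the term $\sum_ic_i/\pi_i$ in Proposition 2 of Imberg et al. (2020). It applies to every estimator, weighted or not.

The difficulty in the proof is that there is no score from which to build a least favourable family. We perturb $\eta$ along the normalised smoothed score, and must then verify (ii). Assumption A3 forces equality in a triangle inequality, which makes the limiting change in the risk harmonic. By Liouville's theorem it is linear. Rigidity of a related kind underlies the work of Cheeger and Kleiner (2010) on maps into $L^1$.

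For the upper bound we need a condition on the working model.

**A4** For every $\delta>0$, $\mathrm P(\sup|\log(\hat\eta/\eta)|>\delta)=o(n^{-2})$.

A nearest neighbour histogram satisfies A4 whenever $\mathcal Y$ is finite or a compact interval and $\eta$ is continuous (Lemma 3).

**Proposition 3**
*Assume A1, A2 and $N/n^{3/2}\to\infty$, and consider Algorithm 1.*

*(a) If the bound in A4 holds for some $\delta<\infty$, then $\mathcal E_n(\eta_n)=O(1/n)$ for every sequence satisfying (i).*

*(b) If A3 and A4 hold, then for every local alternative, including $\eta_n=\eta$,*

$$\limsup_{n\to\infty}n\,\mathcal E_n(\eta_n)\le\Lambda^2/2 .$$

Under the assumptions of (b), the local asymptotic minimax excess risk is therefore exactly $\Lambda^2/(2n)$. By (a), a working model that is wrong by a bounded factor can affect only the constant. Part (a) also has a converse.

**Proposition 4**
*In place of A1 and A2, suppose that $R(\theta)-R(\theta_0)$ lies between two positive multiples of $\|\theta-\theta_0\|^2$ on $\Theta$. Put*
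$$\Delta_\theta=\ell(Y,X,\theta)-\ell(Y,X,\theta_0),\qquad\Omega(\theta)=\mathrm E|\Delta_\theta-\mathrm E(\Delta_\theta|X)|,$$
*and suppose that $\Omega(\theta)\to0$ as $\theta\to\theta_0$. If some learner has $\mathcal E_n(\eta')=O(1/n)$ uniformly over $\sup|\eta'/\eta-1|\le n^{-1/2}$, then $\Omega(\theta)=O(\|\theta-\theta_0\|)$ on $\Theta$.*

When $\mathcal Y$ is finite and $\eta$ is bounded below, this conclusion is A1 at $\theta'=\theta_0$, after removing from the loss a term that does not depend on the outcome.

## 4 Examples

### 4.1 Losses with a split

Write $x=(x_1,\bar x)$, let $b=b(\bar x)\in\mathbb R^p$ be bounded, and suppose that

$$\ell=\ell_+\,1\{x_1>\theta^Tb\}+\ell_-\,1\{x_1\le\theta^Tb\}.$$

Assume that $\ell_\pm(y,x,\theta)$ are bounded, with bounded continuous gradients in $\theta$. Assume that $X_1$ has a bounded conditional density $f(x_1|\bar x)$ that is continuous in $x_1$ at the boundary $x_1=\theta_0^Tb$. Finally, assume that $\tau(x)=\mathrm{SD}\{(\ell_+-\ell_-)(Y,x,\theta_0)\mid X=x\}$ is continuous. Let $\mathrm E_\partial$ denote expectation over $\bar X$ with $x_1$ set to $\theta_0^Tb(\bar X)$.

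**Proposition 5**
*Under these conditions A1 holds. For every positive definite $H$, the influence measure at $\theta_0$ exists and is given by*

$$\int\kappa\,d\mathcal I=\mathrm E\Big[\kappa\sqrt{\operatorname{tr}\{H^{-1}\mathrm{Cov}(\nabla_\theta\ell\mid X)\}}\Big]+\mathrm E_\partial\Big[\kappa\,f\,\tau\sqrt{b^TH^{-1}b}\Big].\tag{6}$$

The first term is (1) with the score centred and its square averaged over the outcome. For a correctly specified generalised linear model, this expression is the leverage rule of Imberg et al. (2020). The second term lives on a set of probability zero. Whenever it is non-zero, (5) gives $\mathcal R=\infty$ for every learner whose limiting design has a density with respect to $P$.

For example, take a regression stump with a bounded outcome, $\theta=(c_1,c_2,\vartheta)$, and loss $(y-c_j)^2/2$ on leaf $j$, modified outside $\Theta$ to be bounded. The influence measure has density $\mathrm{SD}(Y|x)\sqrt{(H^{-1})_{jj}}$ with respect to $P$ on leaf $j$. It also has an atom at the split point $\vartheta$, of mass
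$$|c_2-c_1|\,\mathrm{SD}(Y|\vartheta)f(\vartheta)\sqrt{(H^{-1})_{33}}.$$
These masses give the optimal division of labels between the leaves and the split.

### 4.2 Linear classification

Let $y\in\{0,1\}$, predict 1 when $x_1>\theta^Tb$, and use the zero-one loss. The function $q(x)=\mathrm P(Y=1|x)$ need not follow a parametric model, and the Bayes boundary need not be linear.

**Corollary 1**
*In the setting of Section 4.1, let $q$ be continuous with values in $(0,1)$. Suppose that, in a strip around the boundary, $f>0$ and $(2q-1)f$ has a bounded continuous derivative in $x_1$. Suppose that $\theta_0$ is the unique minimiser, that it is interior, and that*
$$H=\mathrm E_\partial\big[bb^T\,\partial_{x_1}\{(2q-1)f\}\big]$$
*is positive definite. Define the leverage $\lambda=q(1-q)\,b^TH^{-1}b$.*

*(a) If $N/n^{3/2}\to\infty$, the smallest possible value of $\mathcal R$ is $2(\mathrm E_\partial[f\sqrt\lambda])^2$. The optimal design weights the boundary by $f\sqrt\lambda$.*

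*(b) A learner whose limiting design is the feature distribution conditioned on the boundary has $\mathcal R\ge2\,\mathrm E_\partial[f]\,\mathrm E_\partial[f\lambda]$.*

*(c) If $N/n^{3/2}\to0$, every learner has $\mathcal R=\infty$.*

The design in (b) is the one obtained by selecting on the margin $|x_1-\theta_0^Tb|$ alone. Mussmann and Liang (2018) observed that queries of this kind yield stochastic gradients of the zero-one risk.

The ratio between the values in (b) and (a) is unbounded, already for $p=2$. Let $X_1$ be uniform on $[-1,1]$ and independent of $\bar X\in\{1,2\}$, with $\mathrm P(\bar X=2)=\varepsilon$. Take $b=e_{\bar x}$, $q(x_1,1)=1/2+x_1/4$ and $q(x_1,2)=1/2+\varepsilon^2x_1/4$. The ratio is then

$$\frac{1+\varepsilon^{-2}}{(\sqrt{1-\varepsilon}+\varepsilon^{-1/2})^2}\ge\frac1{4\varepsilon},$$

although every boundary point has the same label uncertainty.

## 5 Conclusion

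For bounded losses that are Lipschitz in mean, with a unique non-degenerate minimum at which the influence measure exists, this measure determines both where to sample and the best achievable error. Attaining that error takes a large pool and a consistent working model. Random sampling can give the rate $1/n$ only if the influence has a square integrable density, whereas active learning needs only finite mass.

The results are asymptotic, in fixed dimension, and treat the outcomes as random. They concern Algorithm 1 and not the exact minimiser of a weighted discontinuous loss, and the pilot search takes time exponential in $p$. Degenerate minima, the critical pool size $N\asymp n^{3/2}$ and the non-parametric part of the postulate are not covered.

## Appendix A Proofs

We suppress the arguments $(Y,X)$, and write
$$\tilde s_h=s_h-\mathrm E(s_h|X),\qquad G_hF(\theta)=\mathrm E_ZF(\theta+hZ),\qquad \mathcal I(\kappa)=\int\kappa\,d\mathcal I.$$
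The letters $c$ and $C$ denote positive constants that may change between lines.

Boundedness of the loss, A1 and $\mathrm EZ=0$ give

$$\|s_h\|\le C/h,\qquad \mathrm E\sup_y\|s_h(y,X,\theta)\|\le C.\tag{7}$$

Assumption A1 also shows that

$$\theta\mapsto\mathrm E[\psi\,\ell(\theta)]\ \text{ is $L$-Lipschitz whenever }\ \mathrm E(\|\psi\|\mid X)\le1.\tag{8}$$

Call a vector-valued function $\psi(y,x)$ *admissible* if $\mathrm E(\psi|X)=0$ and $\mathrm E(\|\psi\|^2|X)\le1$.

### A.1 Proof of Proposition 1

(a) Fix a continuous $\kappa\ge0$ on $\mathcal X$ and a matrix $A$ of size $p\times p$ or $1\times p$. Put

$$a_h(\theta)=\mathrm E\big[\kappa\,\{\mathrm E(\|A\tilde s_h(\theta)\|^2|X)\}^{1/2}\big].$$

For admissible $\psi$, let $d_\psi$ be the divergence of $\theta\mapsto\mathrm E[\kappa A^T\psi\,\ell(\theta)]$. By (8) and Rademacher's theorem, it exists almost everywhere and is bounded uniformly in $\psi$. Fubini's theorem and the Cauchy–Schwarz inequality give

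$$G_hd_\psi(\theta)=\mathrm E[\kappa\,\psi^TA\tilde s_h(\theta)]\le a_h(\theta).$$

Equality holds when $\psi$ is $A\tilde s_h(\theta)$ divided by its conditional $L^2$ norm, with $0/0=0$. Let $\Psi$ be the countable set of these maximisers for rational $(h,\theta)$. The score (2) is continuous in $(h,\theta)$, uniformly in $(y,x)$. Hence $a_h=\sup_{\psi\in\Psi}G_hd_\psi$ everywhere. With $a=\sup_{\psi\in\Psi}d_\psi$, we obtain

$$G_hd_\psi\le a_h\le G_ha\qquad(\psi\in\Psi).$$

At a Lebesgue point $\theta$ of a bounded function $F$, we have $G_hF(\theta')\to F(\theta)$ as $h\to0$ with $\|\theta'-\theta\|=O(h)$. Almost every $\theta$ is a Lebesgue point of $a$ and of all $d_\psi$, $\psi\in\Psi$. At such a point, $a_h(\theta')\to a(\theta)$.

Discard the exceptional sets for a countable dense family of pairs $(\kappa,A)$. By (7), $a_h(\theta')$ is continuous in $(\kappa,A)$, uniformly in $(h,\theta')$, so the limit exists for all pairs. Taking $A=H^{-1/2}$ and applying the Riesz representation theorem proves (a).

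(b) Take $A=g^T$, and put
$$\beta_h(g)=h^{-1}\mathrm E[\kappa\,\mathrm{SD}\{\ell(\theta+hg)-\ell(\theta)|X\}].$$
For $\psi\in\Psi$ and almost every $\theta$,

$$\beta_h(g)\ge h^{-1}\mathrm E[\kappa\psi\{\ell(\theta+hg)-\ell(\theta)\}]\to d_\psi(\theta).$$

By A1, replacing $\ell$ by $G_{rh}\ell$ changes $\beta_h(g)$ by at most $Cr$. Minkowski's inequality then gives

$$\beta_h(g)\le Cr+\int_0^1a_{rh}(\theta+thg)\,dt\to Cr+a(\theta).$$

Letting $r\to0$ shows that $\beta_h(g)\to a(\theta)$. By A1, $\beta_h$ is equicontinuous in $(\kappa,g)$, so one null set again serves for all pairs.

Now average over $g=H^{-1/2}Z$, using the dominating function $C\|g\|$. For a binary outcome, $\mathrm{Cov}(s_h|X)$ has rank at most one. Therefore $\mathrm E_Z\mathrm{SD}(g^Ts_h|X,Z)=\sqrt{2/\pi}\,\sigma_h$, which gives (4). ∎

*The genericity claim.* The concave function $\gamma\mapsto\min_\Theta\{R(\theta)-\gamma^T\theta\}$ is differentiable almost everywhere, and at such $\gamma$ the minimiser is unique. An interior minimiser solves $\nabla R(\theta)=\gamma$. The critical values of $\nabla R$ form a null set by Sard's theorem. The image under $\nabla R$ of the exceptional set of Proposition 1 is also null. Finally, the penalty does not change $\sigma_h$. ∎

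### A.2 Proof of Proposition 2

In this subsection and the next, put $h=n^{-1/2}$ and change coordinates so that $\theta_0=0$ and $H$ is the identity. Then $Z$ becomes a non-degenerate normal vector and balls become ellipsoids, which affects only constants.

Under (i), the likelihood ratio of the data seen by a learner is the product of $\eta_n/\eta$ over the distinct queried instances. Its second moment under $\eta$ is at most $(1+C/n)^n$. Hence, for events $E$ determined by these data,

$$\mathrm P_{\eta_n}(E)\le C\,\mathrm P_\eta(E)^{1/2}.\tag{9}$$

**Lemma 1**
*Assume A1 and A2. For a local alternative, put $R_n=R_{\eta_n}$ and $Q_n(u)=n\{R_n(hu)-\min_\Theta R_n\}$. Then $Q_n(u)\ge c\|u\|^2-C\|u\|$ for $hu\in\Theta$. For any $\rho_n\to0$, uniformly on $\|hu\|\le\rho_n$,*

$$Q_n(u)=\tfrac12\|u-v_n\|^2+o(1)(1+\|u\|^2),$$
$$\nabla G_hR_n(hu)=h\{u-v_n+o(1)(1+\|u\|)\}.$$

*Under (i) alone, these hold with $v_n=0$ and additional errors $O(1+\|u\|)$ and $O(h)$, respectively.*

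*Proof.* By (i) and (8), the functions $D_n$ are uniformly Lipschitz. By A2, continuity and compactness, $R(\theta)-R(0)\ge c\|\theta\|^2$ on $\Theta$. Thus $n\{R_n(hu)-R_n(0)\}\ge c\|u\|^2-C\|u\|$. This proves the first claim and shows that the minimisers of $R_n$ are $O(h)$.

Assumption A2 and the almost everywhere bound $\|\nabla R\|\le L$ give
$$R(\theta)-R(0)=\tfrac12\|\theta\|^2+o(\|\theta\|^2),\qquad\nabla G_hR(\theta)=\mathrm E\nabla R(\theta+hZ)=\theta+o(\|\theta\|+h).$$
Together with the Lipschitz bound on $D_n$, this proves the statement under (i).

Under (ii), the uniformly Lipschitz functions $D_n(u)+v_n^Tu$ tend to zero locally uniformly. So do the uniformly bounded gradients of their smoothings by $G_1$. These two terms are therefore $o(1)(1+\|u\|^2)$ and $o(1)(1+\|u\|)$, uniformly on $\mathbb R^p$. Adding them to the expansions of $R$ completes the proof. ∎

Fix a continuous $\kappa\ge0$. Define $\psi_n=\tilde s_h(0)/\sigma_h(0)$ at those $x$ where
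$$0<\sup_y\|\tilde s_h(0)\|\le n^{1/4}\sigma_h(0),$$
and $\psi_n=0$ elsewhere. Then $\psi_n$ is admissible and $\|\psi_n\|\le n^{1/4}$. Put

$$F_n(u)=h^{-1}\mathrm E[\kappa\,\psi_n\{\ell(hu)-\ell(0)\}]\in\mathbb R^p.$$

**Lemma 2**
*Under A1–A3, there is a bounded sequence of matrices $M_n$ such that $F_n(u)-M_nu\to0$ for every $u$, and $\operatorname{tr}M_n\to\mathcal I(\kappa)$.*

*Proof.* By (8), the $F_n$ are uniformly Lipschitz, and $F_n(0)=0$. It suffices to show that every subsequential limit $F$ is linear with trace $\mathcal I(\kappa)$, since we can then take $M_n$ with columns $F_n(e_j)$.

Fix $r\in(0,1)$. The Jacobian of $G_rF_n$ is

$$J_n(u)=\mathrm E[\kappa\,\psi_n\tilde s_{rh}(hu)^T].$$

Along the subsequence, it converges pointwise to the Jacobian $J$ of $G_rF$. Define

$$e_n(u)=\mathrm E[\kappa\,\sigma_{rh}(hu)]-\operatorname{tr}J_n(u),$$

which is non-negative by the Cauchy–Schwarz inequality.

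Let $U=\sqrt{1-r^2}\,Z$. Gaussian smoothing is a semigroup, so $\mathrm E_U\tilde s_{rh}(hU)=\tilde s_h(0)$. Consequently,

$$\mathrm E_Ue_n(U)=\mathrm E_U\mathrm E[\kappa\,\sigma_{rh}(hU)]-\mathrm E[\kappa\,\psi_n^T\tilde s_h(0)].$$

The first term tends to $\mathcal I(\kappa)$ by A3 and bounded convergence. By (7), the second is $\mathrm E[\kappa\sigma_h(0)]+O(n^{-1/4})$, which has the same limit. Along a further subsequence, therefore, $e_n(u)\to0$ for almost every $u$.

Abbreviate $\tilde s=\tilde s_{rh}(hu)$ and $\sigma=\sigma_{rh}(hu)$. Admissibility gives

$$\mathrm E(\|\tilde s-\sigma\psi_n\|^2|X)\le2\sigma\{\sigma-\mathrm E(\psi_n^T\tilde s|X)\}.$$

Two applications of the Cauchy–Schwarz inequality yield

$$\big\|J_n(u)-\mathrm E[\kappa\sigma\psi_n\psi_n^T]\big\|\le\{2\,\mathrm E[\kappa\sigma]\,e_n(u)\}^{1/2}.$$

Hence $J(u)$ is symmetric with trace $\mathcal I(\kappa)$ for almost every $u$, and by continuity for every $u$. For the smooth field $V=G_rF$, it follows that

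$$\sum_j\partial_j\partial_jV_i=\sum_j\partial_j\partial_iV_j=\partial_i\operatorname{tr}J=0 .$$

Each $V_i$ is thus harmonic with bounded gradient, and so is affine by Liouville's theorem. As $r\to0$, $G_rF\to F$ uniformly. Therefore $F$ is linear with trace $\mathcal I(\kappa)$. ∎

*Proof of Proposition 2.* For $w\in[-K,K]^p$ and large $n$, define the densities

$$\eta_{n,w}=\eta\,(1-h\kappa\,w^T\psi_n).$$

For these, $D_n(u)=-w^TF_n(u)$. By Lemma 2, every sequence $w_n$ in the cube gives a local alternative, with $v_n=M_n^Tw_n$. In particular, Lemma 1 holds uniformly in $w$.

Let $T$ be the projection of $\hat\theta/h$ onto a fixed ball containing all the vectors $M_n^Tw$. Use the expansion in Lemma 1 when $\|\hat\theta/h\|$ is below a large constant, and the quadratic lower bound otherwise. This gives, uniformly in $w$,

$$n\,\mathcal E_n(\eta_{n,w})\ge\tfrac12\mathrm E_w\|T-M_n^Tw\|^2-o(1).$$

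We now use the van Trees argument (Gill and Levit, 1995). Give $w$ the prior density $\prod_jK^{-1}\cos^2(\pi w_j/2K)$. Let $S$ be the gradient in $w$ of the log joint density of $w$ and the data. Integration by parts gives
$$\mathrm E[(T-M_n^Tw)^TS]=\operatorname{tr}M_n.$$

The vector $S$ is the sum of the prior score and one term for each newly revealed outcome. Given $w$, the latter terms are martingale differences. The term for an instance with features $x$ has conditional second moment at most $(1+o(1))\kappa(x)^2/n$. Writing $\xi_n$ for the empirical distribution of the queried features, we get

$$\mathrm E\|S\|^2\le p\pi^2/K^2+(1+o(1))\,\mathrm E\,\xi_n(\kappa^2).\tag{10}$$

By the Cauchy–Schwarz inequality, there are $w_n$ in the cube with

$$n\,\mathcal E_n(\eta_{n,w_n})\ge\frac{(\operatorname{tr}M_n)^2}{2\,\mathrm E\|S\|^2}-o(1).\tag{11}$$

Taking $\kappa=1$, and letting first $n$ and then $K$ tend to infinity, proves (a).

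In (b), inequality (9) gives $\mathrm E\,\xi_n(\kappa^2)\to\xi(\kappa^2)$. If $\mathcal R<\infty$, we obtain $\mathcal I(\kappa)^2\le2\mathcal R\,\xi(\kappa^2)$ for all continuous $\kappa\ge0$. The same holds for signed $\kappa$, since $|\mathcal I(\kappa)|\le\mathcal I(|\kappa|)$. Thus $\mathcal I$ extends to a bounded functional on $L^2(\xi)$, and has a density of squared norm at most $2\mathcal R$. This is (5). The last claim is the equality case of the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Proposition 3

We prove (b) and then give the changes for (a).

*The pilot.* Apply Hoeffding's inequality to the net and to its shifts used in $\hat H$. These contain polynomially many points. Outside an event of probability $o(n^{-2})$, we have $|\bar R-R|\le n_0^{-2/5}$ at all of them. Quadratic growth then gives $\|\tilde\theta\|=O(n_0^{-1/5})=o(\rho)$. Since $n_0^{-2/5}=o(\rho^2)$, A2 gives $\hat H=H+o(1)$.

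By A4 and a diagonal argument, we may also require $\sup|\log(\hat\eta/\eta)|\le\delta_n$ for some $\delta_n\to0$. By (9), the exceptional event has probability $o(1/n)$ under $\eta_n$, so it contributes $o(1/n)$ to the excess risk. We condition on a pilot outside this event. All bounds below are uniform over such pilots.

*One step.* Condition also on the earlier steps. If $\pi_{t,i}=0$, then $s_i(Y)=\hat\mu_i$ almost surely. Given the features in the block, $\hat S_t$ therefore has mean $B^{-1}\sum_i\mathrm E_{\eta_n}s_i(Y)$. Over the features, this mean has expectation $\nabla G_hR_n(\hat\theta_t)$. By (7), its total variance is at most $C/(Bh)$.

The ratios between $\hat\eta$, $\eta_n$ and $\eta$ tend to one uniformly. Hence the total variance of $\hat S_t$ given the features is at most

$$\frac1{B^2}\sum_{i:\pi_{t,i}>0}\frac{\mathrm E_{\eta_n}\|s_i(Y)-\hat\mu_i\|^2}{\pi_{t,i}}\le(1+o(1))\Big\{\frac1B\sum_i\sigma_h(x_i,\hat\theta_t)\Big\}^2 .$$

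Put $a_h(\theta)=\mathrm E\,\sigma_h(X,\theta)$. By (7), $a_h\le C$ and $\mathrm E\sigma_h^2\le C/h$. The assumption on $N$ means that $Bh\to\infty$. Thus

$$\mathrm E\|\hat S_t-\nabla G_hR_n(\hat\theta_t)\|^2_{\hat H^{-1}}\le a_h(\hat\theta_t)^2+o(1).\tag{12}$$

*The recursion.* For large $n$, the point $hv_n$ lies in the range of $\Pi$, so projection does not increase the distance to it. By Lemma 1,

$$\|\hat\theta_t-t^{-1}\hat H^{-1}\nabla G_hR_n(\hat\theta_t)-hv_n\|_{\hat H}\le\Big(1-\frac{1-o(1)}t\Big)\|\hat\theta_t-hv_n\|_{\hat H}+\frac{o(h)}t .\tag{13}$$

Let $m_t=\mathrm E\|\hat\theta_t-hv_n\|^2_{\hat H}$. Square (13), use $2hx\le h^2+x^2$ and $h^2\le1/t$, and add the variance from (12). This gives

$$m_{t+1}\le\Big(1-\frac{2-o(1)}t+\frac1{t^2}\Big)m_t+\frac{\mathrm E\,a_h(\hat\theta_t)^2+o(1)}{t^2},\tag{14}$$

with the $o(1)$ terms uniform in $t$. Induction yields $m_t\le C/t$.

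Fix $\varepsilon>0$. The variables $\hat\theta_t/h$ with $t\ge\varepsilon n$ are then uniformly tight. By A3, $\mathrm E\,a_h(\hat\theta_t)^2\to\Lambda^2$ uniformly over these $t$. Iterating (14) from $\lceil\varepsilon n\rceil$ gives

$$n\,m_{n-n_0+1}\le C\varepsilon+(1+o(1))\,n\sum_{\varepsilon n\le t\le n}\Big(\frac tn\Big)^2\frac{\Lambda^2+o(1)}{t^2}\le C\varepsilon+\Lambda^2+o(1).$$

Letting $\varepsilon\to0$ and using the expansion of $Q_n$ in Lemma 1 proves (b).

For (a), the density ratios are only bounded, so the right side of (12) becomes a constant. Take $v_n=0$. The last term of (13) becomes $Ch/t$, and we bound the cross term using $2Chx\le x^2/8+8C^2h^2$. For large $n$ and $t\ge8$, this gives
$$m_{t+1}\le\Big(1-\frac3{2t}\Big)m_t+\frac C{t^2}.$$
Hence $m_t\le C/t$, and Lemma 1 completes the proof. ∎

**Lemma 3**
*Let $\mathcal Y$ be finite, or a compact interval with Lebesgue measure, and let $\eta$ be positive and continuous on $\mathcal Y\times\mathcal X$. Let $\hat\eta(\cdot|x)$ be the histogram of the outcomes of the $k=\lceil\sqrt{n_0}\rceil$ pilot instances nearest to $x$, with ties broken by index. In the interval case, use $\lceil\log n\rceil$ equal bins. Then A4 holds.*

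*Proof.* Cover $\mathcal X$ by finitely many balls of radius $\varepsilon$ centred in $\mathcal X$. Each has positive probability. Except with exponentially small probability, each contains $k$ pilot instances, so all neighbours of every $x$ lie within distance $2\varepsilon$.

Given the features, there are $O(n_0^{2d})$ neighbour sets, since these are constant on the faces of the arrangement of bisecting hyperplanes. By Hoeffding's inequality, all bin frequencies are within $k^{-1/3}$ of their conditional means, except with probability $o(n^{-2})$. The claim follows because $\eta$ is uniformly continuous and bounded below. ∎

### A.4 Proof of Proposition 4

Let $\omega(r)$ be the supremum of $\mathrm E[\psi\Delta_\theta]$ over $\theta\in\Theta$ with $\|\theta-\theta_0\|\le r$, and over scalar $\psi$ with $|\psi|\le1$ and $\mathrm E(\psi|X)=0$. For fixed $\theta$, the supremum over $\psi$ lies between $\Omega(\theta)/2$ and $\Omega(\theta)$. Thus $\omega(0+)=0$, and it suffices to show that $\omega(r)=O(r)$.

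Fix such a $\psi$, and put $h=n^{-1/2}$ and $\eta'=\eta(1-h\psi)$. Suppose that the excess risks under $\eta$ and $\eta'$ are at most $Mh^2$.

With $\eta'$-probability at least $1/2$, the output is $2Mh^2$-optimal for $R_{\eta'}$. The likelihood ratio has second moment at most $e$, so this event has $\eta$-probability at least $1/(4e)>1/12$. By Markov's inequality under $\eta$, some $\theta'\in\Theta$ is both $2Mh^2$-optimal for $R_{\eta'}$ and $12Mh^2$-optimal for $R$.

The second property gives $\|\theta'-\theta_0\|\le Ah$ for a constant $A$. The first gives, for all $\theta\in\Theta$,

$$h\,\mathrm E[\psi\Delta_\theta]\le h\,\mathrm E[\psi\Delta_{\theta'}]+R(\theta)-R(\theta')+2Mh^2\le h\,\omega(Ah)+C\|\theta-\theta_0\|^2+2Mh^2 .$$

Hence $\omega(2Ah)\le\omega(Ah)+Ch$. Summing over $n=4^j$, $j>k$, yields $\omega(A2^{-k})\le C2^{-k}$ for all large $k$. ∎

### A.5 Proofs of Proposition 5 and Corollary 1

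*Proposition 5.* The probability that $X_1$ lies between $\theta^Tb$ and $\theta'^Tb$ is at most $C\|\theta-\theta'\|$. Together with the bounds on $\ell_\pm$ and their gradients, this gives A1.

Let $\Delta=(\ell_+-\ell_-)(\theta_0)$, and write

$$\ell(\theta)=\ell_-(\theta_0)+\Delta\,1\{x_1>\theta^Tb\}+r(\theta).$$

Then $|r(\theta)|\le C\|\theta-\theta_0\|$. Off the boundary, $r$ is differentiable at $\theta_0$ with gradient $\nabla_\theta\ell(\theta_0)$. Moreover,

$$s_h(\theta)=-\Delta\,b\,k_h+\nabla G_hr(\theta),$$

where $k_h$ is the $N(\theta^Tb,h^2\|b\|^2)$ density at $x_1$, and $k_h=0$ if $b=0$.

Let $h\to0$ with $\|\theta-\theta_0\|=O(h)$. By (2), the second term is uniformly bounded, and off the boundary it converges to $\nabla_\theta\ell(\theta_0)$. The first term tends to zero off the boundary.

Let $\sigma'$ and $\sigma''$ be the values of $\sigma_h$ computed from the two terms separately. Then
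$$|\sigma_h-\sigma'-\sigma''|\le2\min(\sigma',\sigma''),$$
and the right side tends to zero in $L^1(P)$ by bounded convergence. Bounded convergence also shows that $\sigma''$ gives the first term of (6). Finally, $\sigma'=\tau k_h\sqrt{b^TH^{-1}b}$, and $k_h$ is an approximate identity at $x_1=\theta_0^Tb$. This gives the second term. ∎

*Corollary 1.* Differentiating under the integral gives
$$\nabla R(\theta)=\mathrm E\big[b\,\{(2q-1)f\}(\theta^Tb,\bar X)\big]$$
near $\theta_0$, so A2 holds with the stated $H$. Here $\ell_+=1-y$ and $\ell_-=y$, so $\tau=2\sqrt{q(1-q)}$. Proposition 5 gives $\mathcal I(\kappa)=2\,\mathrm E_\partial[\kappa f\sqrt\lambda]$, and in particular $\Lambda>0$. Parts (a) and (b) follow from Propositions 2 and 3 and Lemma 3.

For (c), choose $L_n\to\infty$ with $L_nN/n^{3/2}\to0$. Repeat the proof of Proposition 2 with $\kappa=1$, setting $\psi_n$ to zero outside the strip $|x_1-\theta_0^Tb|\le L_nh$. For fixed $u$ and large $n$, this does not change $F_n(u)$. Hence Lemma 2 and (11) still hold.

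Only instances in the strip now contribute to the score $S$. The expected number of these in the whole pool is at most $CNL_nh=o(n)$. Thus (10) improves to $\mathrm E\|S\|^2\le p\pi^2/K^2+o(1)$, and (11) gives $\mathcal R\ge\Lambda^2K^2/(2p\pi^2)$ for every $K$. ∎
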